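\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\T}{\top}
\newcommand{\ff}{\mathrm{f}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\tth}{\widetilde\theta}
\allowdisplaybreaks

\begin{document}
\title{\bf Minimax Fixed-domain Posterior Contraction Rates for a Spatially Varying Microergodic Parameter in the Mat\'ern Model with Nugget}
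\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Sun and Zhu obtained fixed-domain posterior contraction rates for the microergodic parameter and the nugget of a stationary Mat\'ern field with known smoothness. We let the microergodic parameter be an unknown function of location, and let the smoothness $\nu$, the range, the nugget and the regression coefficients all be unknown. In every dimension $d$, a single prior recovers a $\gamma$-H\"older microergodic function at the rate $n^{-d\gamma/\{(2\nu+d)(2\gamma+d)\}}$ without knowledge of $\gamma$. No estimator has a better rate on any sampling design. When $\nu$ is unknown, only the overall level of the function loses a logarithmic factor. The nugget satisfies an efficient Bernstein--von Mises theorem if $2\nu(2\gamma+d)>d^2$. For a constant microergodic parameter, our theorem lowers the almost sure rate of Li, Sun and Zhu to $n^{-d/(4\nu+2d)}\sqrt{\log n}$ and removes their conditions on prior tails and on smoothness of the regressors. The main tool is a stability theorem for local quadratic variations at five resolutions, valid over a noncompact parameter space.
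\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the spatial regression model
\begin{align}\label{eq:model}
Y(s)=\ff(s)^\T\beta+X(s)+\varepsilon(s),\qquad
X(s)=\int_{\RR^d}k_{\alpha,\nu}(s-u)\,\theta(u)^{1/2}\,W(\ud u),\qquad s\in[0,1]^d .
\end{align}
Here $\ff=(\ff_1,\ldots,\ff_p)^\T$ consists of known functions, $W$ is Gaussian white noise, and the errors $\varepsilon(s)\sim\mathcal N(0,\tau)$ are independent of each other and of $W$. The data are $Y_n=(Y(s_1),\ldots,Y(s_n))^\T$ at distinct sites $S_n=\{s_1,\ldots,s_n\}$. The kernel is defined by its Fourier transform,
\[
\widehat k_{\alpha,\nu}(w)=\int e^{-\imath w^\T x}k_{\alpha,\nu}(x)\,\ud x=c_\nu(\alpha^2+\|w\|^2)^{-(2\nu+d)/4},\qquad c_\nu^2=\frac{(2\pi)^d\,\Gamma(\nu+d/2)}{\pi^{d/2}\,\Gamma(\nu)} .
\]
The positive function $\theta$ is defined on $[0,1]^d$. Every function on $[0,1]^d$ is extended to $\RR^d$ by its value at the nearest point of the cube.

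If $\theta$ is constant, then $X$ has the isotropic Mat\'ern covariance function $\theta K_{\alpha,\nu}$, where
\[
K_{\alpha,\nu}(x)=\alpha^{-2\nu}\,\frac{2^{1-\nu}}{\Gamma(\nu)}(\alpha\|x\|)^\nu\mathcal K_\nu(\alpha\|x\|)
\]
and $\mathcal K_\nu$ is the modified Bessel function of the second kind. Thus $\nu$ is the smoothness, $\alpha$ is the inverse range, $\tau$ is the nugget, and $\theta=\sigma^2\alpha^{2\nu}$ is the microergodic parameter of \citet{Zhang04}. A nonconstant $\theta$ lets the strength of the fine-scale variation change across the domain, and we call it the \emph{microergodic function}. Such a field is a process convolution \citep{HSK99}, or more specifically a volatility modulated moving average \citep{NV17} with deterministic volatility.

Our starting point is Theorem 4 of \citet{LSZ24}. They assume that $\theta$ is constant, $\nu$ is known, the design is stratified, the regressors have $\lceil\nu+d/2\rceil$ bounded derivatives, and the prior satisfies polynomial tail conditions. They prove that the posteriors of $\theta$ and $\tau$ contract almost surely at the respective rates
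\begin{align}\label{eq:LSZ}
n^{-\frac{d}{2(4\nu+d)}+\varrho}\log n\qquad\text{and}\qquad n^{-1/2}\log n,
\end{align}
where $\varrho>0$ depends on the prior tails. They leave open the optimal rate, the case of unknown $\nu$, and nonstationary fields.

The stationary problem is now well understood. The exponent $d/(4\nu+2d)$ was found for maximum likelihood by \citet{Chen00} when $d=1$ and $\nu=1/2$, and by \citet{Tang21} on grids under an eigenvalue assumption. \citet{SW26} prove local asymptotic normality for scale and smoothness on grids without noise. \citet{Cas26} proves efficiency of maximum likelihood in finite-dimensional stationary families, allowing measurement error and unknown smoothness. That paper also obtains posterior normality, with the non-microergodic parameters confined to a compact set, and it reports concurrent minimax results of Qaqish and coauthors for the Mat\'ern model with nugget.

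For a function $\theta$, the closest results concern the volatility of a one-dimensional diffusion observed with noise. There the minimax rate for $\gamma$-smooth volatility is $n^{-\gamma/(4\gamma+2)}$ \citep{MSH10a,MSH10b,Rei11,HMSH12}, and \citet{Gug18} give a Bayesian method. \citet{AS11} study local likelihood for nonstationary spatial fields. We know of no earlier posterior contraction rate for a microergodic function in a spatial model with nugget.

Our main contribution is such a rate, together with a matching lower bound. The $n$ observations carry an effective sample size $N\asymp n^{d/(2\nu+d)}$ for $\theta$, and the posterior adaptively attains $N^{-\gamma/(2\gamma+d)}$. If $\gamma>d(2\nu+d)/(4\nu)$, this rate for the whole function is faster than the rate \eqref{eq:LSZ} for one constant. For constant $\theta$, the same theorem gives $N^{-1/2}\sqrt{\log n}$ under weaker assumptions than those behind \eqref{eq:LSZ}. We keep the scheme of \citet{LSZ24}, which combines an evidence lower bound with tests based on quadratic variations, and add two ingredients.

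First, we prove a stability theorem for \emph{local} quadratic variations. A change in $\theta$ can be partly offset by changes in $\nu$, $\alpha$ and $\tau$, and a field with very large $\alpha$ imitates the nugget. We show that five resolutions separate all these effects, without any bound on $\alpha$, $\tau$, $\beta$ or the level of $\theta$. The statistics combine polynomial-annihilating weights \citep{LSW21,LS23} with pre-averaging \citep{Jac09}. Comparing several quadratic variations is a known way to identify the smoothness \citep{GH07} and the range \citep{And10}. Replacing an entropy condition by an approximation condition on the prior follows \citet{GN11}.

Second, we show that at most posterior draws the score for $\tau$ is close to one fixed quadratic form in the data. This gives a Bernstein--von Mises theorem for the nugget even though $\alpha$ and $\beta$ need not be consistently estimable. \citet{dJvZ13} prove a related theorem for regression with a fixed true regression function.

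Section \ref{sec:general} states the general theory. Section \ref{sec:qv} constructs the local quadratic variations and gives the explicit rates and the lower bound. Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material that follows.

\section{General Theory for Posterior Contraction of the Microergodic Function}\label{sec:general}
Fix $R>1$ and $0<\nu_-\le\nu_+<\infty$. Known smoothness is the case $\nu_-=\nu_+$. The parameter space $\Dc$ consists of all $\eta=(\theta,\alpha,\nu,\tau,\beta)$ with $\theta:[0,1]^d\to(0,\infty)$ Borel and
\[
\sup\theta\le R\inf\theta,\qquad \alpha>0,\qquad \nu\in[\nu_-,\nu_+],\qquad\tau>0,\qquad\beta\in\RR^p .
\]
Let $F_n$ be the matrix with rows $\ff(s_i)^\T$, and let $\bk_{\alpha,\nu}(u)=(k_{\alpha,\nu}(s_i-u))_{i\le n}$. Under $\PP_\eta$ we have $Y_n\sim\mathcal N(F_n\beta,\Sigma_\eta)$, where
\[
\Sigma_\eta=\Omega_\eta+\tau I_n,\qquad \Omega_\eta=\int_{\RR^d}\bk_{\alpha,\nu}(u)\bk_{\alpha,\nu}(u)^\T\theta(u)\,\ud u .
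\]
Write $p_\eta$ for the density of $Y_n$ and $\Lc_n(\eta)=\log p_\eta(Y_n)$. A subscript $0$ refers to the true parameter $\eta_0$. Given a prior probability $\Pi$ on $\Dc$, for which the functionals below are measurable, the posterior is $\Pi(\ud\eta\mid Y_n)\propto p_\eta(Y_n)\Pi(\ud\eta)$. It is almost surely proper, since $\EE_0\int(p_\eta/p_0)\,\ud\Pi=1$.

Let $M$ be the largest power of two not exceeding $n^{1/(2\nu_0+d)}$, and put
\[
N=M^d\asymp n^{d/(2\nu_0+d)},\qquad \tth=M^{-2(\nu-\nu_0)}\theta,\qquad \theta^\circ=\theta\Big/\int_{[0,1]^d}\theta .
\]
At spatial scale $1/M$, local averages of the noise are as large as the fluctuations of the field. The function $\tth$ measures the strength of the field at that scale, and $\theta^\circ$ is the shape of $\theta$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function are the $L_2$ and supremum norms on $[0,1]^d$.

\begin{assumption}\label{as:model}
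$\eta_0\in\Dc$, the function $\theta_0$ is continuous, and $\ff_1,\ldots,\ff_p$ are bounded.
\end{assumption}

\begin{assumption}\label{as:design}
There are $c_0>0$, $h_n=o(1/M)$ and subsets $S_n'\subseteq S_n$ such that, for all large $n$, distinct points of $S_n'$ are at least $c_0n^{-1/d}$ apart, and every axis-parallel cube $E\subseteq[0,1]^d$ of side $h\ge h_n$ satisfies
\[
c_0nh^d\le|S_n'\cap E|\le|S_n\cap E|\le nh^d/c_0 .
\]
\end{assumption}

For a positive integer $H$, let $\Qc_H$ be the regular partition of $[0,1]^d$ into $H^d$ cells of side $1/H$, and let $x_Q$ be the center of a cell $Q$.

\begin{proposition}\label{prop:design}
Assumption \ref{as:design} holds for every stratified design, meaning that $n=m^d$ and each cell of $\Qc_m$ contains one site. It holds almost surely for sites drawn independently from a density bounded away from zero and infinity.
\end{proposition}

The evidence lower bound needs no condition on the design. Define
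\[
\Bc_n(\epsilon)=\big\{\eta\in\Dc:\ \|\log(\theta/\theta_0)\|_\infty\le\epsilon,\ \ |\alpha-\alpha_0|+|\nu-\nu_0|+|\tau-\tau_0|+\|\beta-\beta_0\|\le n^{-2}\big\}.
\]

\begin{theorem}[Evidence Lower Bound]\label{thm:elbo}
Under Assumption \ref{as:model}, there is a constant $C$ such that for all large $n$, all $S_n$, $0<\epsilon\le1/10$ and $x>0$, with $\PP_0$-probability at least $1-e^{-x}$,
\[
\int\exp\{\Lc_n(\eta)-\Lc_n(\eta_0)\}\,\Pi(\ud\eta)\ge\Pi\{\Bc_n(\epsilon)\}\exp(-CN\epsilon^2-1-x).
\]
\end{theorem}

Fix an integer $r\ge0$. Let $V_J$ be the space of functions that are polynomials of degree at most $r$ on each cell of $\Qc_J$, and write $\dist(g,V_J)=\min_{v\in V_J}\|g-v\|_\infty$.

\begin{assumption}\label{as:prior}
There is a sequence $\epsilon_n\to0$, with $x_n:=N\epsilon_n^2\ge\log n$ for large $n$, such that:

\noindent(i) For some $B_0$ and all large $n$, $\Pi\{\Bc_n(\epsilon_n)\}\ge e^{-B_0x_n}$.

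\noindent(ii) For every $B>0$ there are $B'>0$ and powers of two $J_n$ such that, for all large $n$,
\[
J_n^d\le B'x_n,\qquad \Pi\big[\dist\{\log(\theta/\theta_0),V_{J_n}\}>B'\epsilon_n\big]\le e^{-Bx_n}.
\]
\end{assumption}

Since $V_J$ contains the constants, part (ii) concerns only the shape of $\theta$. Nothing is assumed about the prior tails of $\alpha$, $\tau$, $\beta$ or the level of $\theta$.

\begin{theorem}[General Posterior Contraction Rates]\label{thm:general}
Under Assumptions \ref{as:model}--\ref{as:prior}, there is a constant $C$ such that the set
\[
\mathcal U_n=\Big\{\eta:\ \|\tth-\theta_0\|_2+|\nu-\nu_0|+\frac{|\alpha^2-\alpha_0^2|}{M^2}\le C\epsilon_n,\quad|\tau-\tau_0|\le C\sqrt{x_n/n}\Big\}
\]
satisfies $\EE_0\Pi(\mathcal U_n^c\mid Y_n)\le26e^{-2x_n}$ for all large $n$. In particular, $\Pi(\mathcal U_n\mid Y_n)\to1$ almost surely. Uniformly on $\mathcal U_n$,
\[
\|\theta^\circ-\theta_0^\circ\|_2=O(\epsilon_n),\qquad
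\|\theta-\theta_0\|_2=\begin{cases}O(\epsilon_n)&\text{if $\nu$ is known},\\ O(\epsilon_n\log n)&\text{if $\nu$ is unknown and }\epsilon_n\log n\to0.\end{cases}
\]
\end{theorem}

For a nonparametric prior, $x_n$ grows polynomially, so the bound for $\tau$ above is slower than $n^{-1/2}$. The next theorem improves it.

\begin{theorem}[Posterior of the Nugget]\label{thm:nugget}
Suppose that Assumptions \ref{as:model}--\ref{as:prior} hold. Suppose also that, under the prior, $\tau$ is independent of the other parameters and has a density that is continuous and positive at $\tau_0$. Put $b_n=N\epsilon_n/\sqrt n$. For every $D_n\to\infty$,
\[
\Pi\big\{|\tau-\tau_0|>D_n(1+b_n)n^{-1/2}\mid Y_n\big\}\to0\quad\text{in probability}.
\]
If $b_n\to0$, the total variation distance between the marginal posterior of $\tau$ and $\mathcal N(\bar\tau_n,2\tau_0^2/n)$ tends to zero in probability, where $\bar\tau_n=n^{-1}\sum_{i=1}^n\varepsilon(s_i)^2$.
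\end{theorem}

When $b_n\to0$, the nugget is therefore learned as well as if the measurement errors were observed.

\section{Local Quadratic Variations for Nonstationary Mat\'ern}\label{sec:qv}
\subsection{Construction of the Statistics}\label{sec:constr}
The statistics below depend on $\nu_0$. They enter the proofs only, and the prior does not use them.

Fix an integer $\ell>\nu_++d+3$. Let $\mathcal F$ be the span of $\ff_1,\ldots,\ff_p$ and the polynomials of degree less than $\ell$, and put $q=1+p+\binom{\ell-1+d}{d}>\dim\mathcal F$. We identify a function with its vector of values on $S_n$ when a matrix acts on it.

Fix $q$ disjoint closed axis-parallel cubes of equal side inside $(-1/2,1/2)^d$. Let $H=M/L$, where $L$ is a fixed power of two. The map $z\mapsto x_Q+z/H$ carries these cubes to $q$ \emph{blocks} inside each $Q\in\Qc_H$. By Assumption \ref{as:design}, each block contains of order $n/H^d$ points of $S_n'$.

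Let the row vector $A_Q$ be a linear combination of the $q$ block averages over $S_n'$ that annihilates $\mathcal F$, with coefficients whose absolute values sum to one. It exists because $q>\dim\mathcal F$, and
\begin{align}\label{eq:Anorm}
\|A_Q\|^2\asymp H^d/n .
\end{align}
Let $\bar v_Q$ denote the mean of a function $v$ over $Q$. The local quadratic variation with weight $v$ is
\[
T_H(v)=H^{-d}\sum_{Q\in\Qc_H}\bar v_QZ_Q^2,\qquad Z_Q=H^{\nu_0}A_QY_n .
\]
Its size under $\PP_\eta$ will be described by
\[
\sigma_H^2(\eta)=L^{-2\nu_0-d}\big\{(\sup\theta)\,\lambda_\nu(\alpha\vee H)+\tau\big\},\qquad\lambda_\nu(y)=y^{-2\nu}(1+ny^{-d}).
\]

For the nugget we use a residual sum of squares. For $Q\in\Qc_M$, let $P_Q$ be the orthogonal projection of $\RR^n$ onto the vectors that are supported on $\{i:s_i\in Q\}$ and orthogonal to $\mathcal F$. Put $P=\sum_QP_Q$ and $U_n=Y_n^\T PY_n$.

Let $t=t_n$ and a power of two $J=J_n$ satisfy $\dim V_J\le t=o(N)$, and put $\zeta=\sqrt{t/N}$. Given a constant $C_1$ and a set $\Lambda$ of powers of two, let $\Tc(\eta)\subseteq\RR^n$ be the set of data vectors for which
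\begin{align}
|T_H(v)-\EE_\eta T_H(v)|&\le C_1L^d\sigma_H^2(\eta)\big(\zeta\|v\|_2+\zeta^2\|v\|_\infty\big)\quad\text{for all }v\in V_J,\ L\in\Lambda,\label{eq:T1}\\
|U_n-\EE_\eta U_n|&\le C_1(\sup\tth+\tau)\sqrt{nt}.\label{eq:T2}
\end{align}

\begin{theorem}[Concentration and Stability]\label{thm:stab}
Under Assumptions \ref{as:model} and \ref{as:design}, there are constants $C_1,C$ and a fixed set $\Lambda$ of at most five powers of two such that, for all large $n$ and all $\eta\in\Dc$:

\noindent(i) $\PP_\eta\{Y_n\notin\Tc(\eta)\}\le12e^{-t}$.

\noindent(ii) If $\dist\{\log(\theta/\theta_0),V_J\}\le\zeta$ and $\Tc(\eta)\cap\Tc(\eta_0)\ne\emptyset$, then
\begin{equation}\label{eq:stab}
\begin{gathered}
\|\tth-\theta_0\|_2+|\nu-\nu_0|+|\alpha^2-\alpha_0^2|/M^2\le C\zeta,\qquad|\tau-\tau_0|\le C\sqrt{t/n},\\
\sup\tth\le C,\qquad|\tr\{P(\Omega_\eta-\Omega_0)\}|\le C\sqrt{Nt}.
\end{gathered}
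\end{equation}
\end{theorem}

\subsection{Explicit Posterior Contraction Rates and Their Optimality}\label{sec:rates}
For $j\ge0$, let $(e_{jm})_m$ list the functions $1_Q(u)\{2^j(u-x_Q)\}^{\mathsf a}$, where $Q\in\Qc_{2^j}$ and $\mathsf a$ is a multi-index with $|\mathsf a|\le r$. They form a basis of $V_{2^j}$. Consider
\begin{align}\label{eq:prior}
\log\theta=\mu+\sum_{j=0}^{K-1}\varsigma_j\sum_m u_{jm}e_{jm},\qquad\text{conditioned on }\sup\theta\le R\inf\theta .
\end{align}
Before conditioning, all variables are independent: $\mu$ has a continuous positive density on $\RR$, $\Pr(K=k)\propto\exp(-2^{kd})$ for $k\ge0$, the $\varsigma_j$ are standard exponential, and the $u_{jm}$ are uniform on $[-1,1]$. The value $K=0$ gives the stationary model. The use of one random scale per block of coefficients, to avoid a logarithmic loss, is an idea of \citet{GZ16}.

Give $\alpha,\nu,\tau,\beta$ priors with continuous positive densities on their ranges, independent of each other and of $\theta$. If $\nu$ is known, its prior is a point mass. The resulting prior does not depend on $n$ or on the regularity of $\theta_0$.

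Let $C^\gamma$ be the space of functions on $[0,1]^d$ whose derivatives of order $\lceil\gamma\rceil-1$ are H\"older continuous with exponent $\gamma-\lceil\gamma\rceil+1$. For $\rho>0$ and $1<R'<R$, put
\[
\Theta_\gamma=\{\theta:\ \|\log\theta\|_{C^\gamma}\le\rho,\ \sup\theta\le R'\inf\theta\},\qquad
\epsilon_{n,\gamma}=N^{-\frac{\gamma}{2\gamma+d}}\asymp n^{-\frac{d\gamma}{(2\nu_0+d)(2\gamma+d)}} .
\]

\begin{theorem}[Adaptive Posterior Contraction Rates]\label{thm:adapt}
Suppose that Assumptions \ref{as:model} and \ref{as:design} hold, and use the prior just described. Let $\theta_0\in\Theta_\gamma$ for some $0<\gamma\le r+1$. Then, for a constant $C$, almost surely
\[
\Pi\big(\|\theta^\circ-\theta_0^\circ\|_2+|\nu-\nu_0|\le C\epsilon_{n,\gamma}\ \text{ and }\ \|\theta-\theta_0\|_2\le C\epsilon_{n,\gamma}\,l_n\ \big|\ Y_n\big)\to1,
\]
where $l_n=1$ if $\nu$ is known and $l_n=\log n$ otherwise. The expectation of this posterior probability tends to one uniformly over $\theta_0\in\Theta_\gamma$. If $2\nu_0(2\gamma+d)>d^2$, and in particular if $\nu_0\ge d/2$, the normal limit of Theorem \ref{thm:nugget} holds for $\tau$.

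If $\theta_0$ is constant, the display holds for the same prior with $\sqrt{\log n/N}$ in place of $\epsilon_{n,\gamma}$, and the normal limit for $\tau$ holds for every $\nu_0$ and $d$.
\end{theorem}

The rate $\epsilon_{n,\gamma}$ cannot be improved, either for $\theta$ or for its shape, even if the design is chosen freely and all other parameters are known.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Fix $\gamma>0$, $(\alpha_0,\nu_0,\tau_0,\beta_0)$ and bounded regressors. There is $c>0$ such that for all large $n$, all designs $S_n$ and all estimators $\widehat\theta$,
\[
\sup_{\theta\in\Theta_\gamma,\ \theta=\theta^\circ}\PP_{(\theta,\alpha_0,\nu_0,\tau_0,\beta_0)}\big(\|\widehat\theta-\theta\|_2\ge c\,\epsilon_{n,\gamma}\big)\ge\frac12 .
\]
\end{theorem}

We finally specialize Theorem \ref{thm:general} to the model of \citet{LSZ24}.

\begin{corollary}[Stationary Mat\'ern]\label{cor:stat}
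Suppose that Assumptions \ref{as:model} and \ref{as:design} hold, $\nu$ is known, and $\theta_0$ is constant. Let the prior on $(\theta,\alpha,\tau,\beta)\in(0,\infty)^3\times\RR^p$ have a density that is bounded away from zero near the true value. Then, for a constant $C$, almost surely
\[
\Pi\Big(|\theta-\theta_0|\le Cn^{-\frac{d}{2(2\nu+d)}}\sqrt{\log n}\ \text{ and }\ |\tau-\tau_0|\le Cn^{-1/2}\sqrt{\log n}\ \Big|\ Y_n\Big)\to1 .
\]
\end{corollary}

Both rates are faster than \eqref{eq:LSZ}, and Assumptions 5 and 7 of \citet{LSZ24}, on prior tails and on derivatives of the regressors, are not needed. The corollary therefore covers the inverse gamma priors with shape $0.1$ used in their numerical work, which fall outside their theorem. As explained in Section \ref{sec:intro}, the exponent in this stationary case is already known.

\section{Discussion}\label{sec:disc}
At the level of rates, learning the microergodic function from $n$ noisy observations is like nonparametric regression with $n^{d/(2\nu_0+d)}$ observations. Our results leave three questions open.

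First, when $\nu$ is unknown, the level of $\theta$ loses a factor $\log n$, because an error in $\nu$ enters through $M^{2(\nu-\nu_0)}$. A loss of this kind occurs in the stationary model \citep{SW26,Cas26}. We have not shown that it is necessary over $\Theta_\gamma$.

Second, when $2\nu_0(2\gamma+d)<d^2$, Theorem \ref{thm:nugget} gives a rate slower than $n^{-1/2}$ for the nugget. We do not know whether the posterior is actually slower in that range.

Third, the prior uses a known bound $R$ on $\sup\theta/\inf\theta$ and a compact interval for $\nu$. It would be useful to remove these, and to treat other nonstationary models, such as a stationary field multiplied by a function, or a spatially varying nugget.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
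\begin{center}{\bf\Large Supplementary Material}\end{center}

Section \ref{s:general} derives Theorem \ref{thm:general} from Theorems \ref{thm:elbo} and \ref{thm:stab}. Section \ref{s:elbo} proves the auxiliary lemmas and Theorem \ref{thm:elbo}. Section \ref{s:nugget} treats the nugget, and Section \ref{s:explicit} treats the designs and the explicit rates. Section \ref{s:stab} proves Theorem \ref{thm:stab}, using only the lemmas of Section \ref{s:elbo}.

Constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on $d,p,r,R,\nu_\pm,c_0$, on $\alpha_0,\nu_0,\tau_0$, and on bounds for $\|\log\theta_0\|_\infty$ and the regressors. Where a prior or the class $\Theta_\gamma$ is involved, they may also depend on these and on $\beta_0$. They never depend on $n$, $\eta$ or $Q$, and they do not depend on $L$ until $\Lambda$ has been fixed. The threshold for ``large $n$'' may also depend on $\Lambda$, on the given sequences and on the modulus of continuity of $\theta_0$, but not on $\eta$. We write $\|\cdot\|_{L_2}$ for the norm of $L_2(\RR^d)$, also for vector-valued functions, and $\|\cdot\|_F$, $\|\cdot\|_{\op}$ for the Frobenius and operator norms.

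We use the following form of the Hanson--Wright inequality \citep{RV13}. There is an absolute constant $C$ such that, for $Z\sim\mathcal N(0,\Gamma)$, symmetric $B$ and $x>0$,
\begin{align}\label{eq:HW}
\Pr\Big\{|Z^\T BZ-\tr(B\Gamma)|>C\|\Gamma\|_{\op}\big(\|B\|_F\sqrt x+\|B\|_{\op}x\big)\Big\}\le2e^{-x}.
\end{align}

\section{Proof of Theorem \ref{thm:general}}\label{s:general}
Apply Theorem \ref{thm:elbo} with $\epsilon=\epsilon_n$ and $x=2x_n$. By Assumption \ref{as:prior}(i), there is a constant $B_1$ such that the event $\mathcal G_n=\{\int(p_\eta/p_0)\,\ud\Pi\ge e^{-B_1x_n}\}$ has probability at least $1-e^{-2x_n}$. For any jointly measurable family of sets $\mathcal A(\eta)\subseteq\RR^n$, Fubini's theorem gives
\begin{align}\label{eq:transfer}
\EE_0\Big[1_{\mathcal G_n}\Pi\{\eta:Y_n\in\mathcal A(\eta)\mid Y_n\}\Big]\le e^{B_1x_n}\int\PP_\eta\{Y_n\in\mathcal A(\eta)\}\,\Pi(\ud\eta).
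\end{align}
Take $B=B_1+2$ in Assumption \ref{as:prior}(ii), which provides $B'$ and $J=J_n$. Put $t=B_2x_n$, where the constant $B_2\ge\max(B,B'^2)$ is large enough that $\dim V_J\le t$. Then $\zeta=\sqrt{B_2}\,\epsilon_n\ge B'\epsilon_n$.

Let $\mathcal A(\eta)=\Tc(\eta)^c$ if $\dist\{\log(\theta/\theta_0),V_J\}\le\zeta$, and $\mathcal A(\eta)=\RR^n$ otherwise. By Theorem \ref{thm:stab}(i), the right side of \eqref{eq:transfer} is at most $13e^{-2x_n}$. If $Y_n\in\Tc(\eta_0)$ and $Y_n\notin\mathcal A(\eta)$, then Theorem \ref{thm:stab}(ii) applies to $\eta$. Hence
\begin{align}\label{eq:poststab}
\EE_0\Pi\{\eta\text{ violates \eqref{eq:stab}}\mid Y_n\}\le e^{-2x_n}+12e^{-t}+13e^{-2x_n}\le26e^{-2x_n}.
\end{align}
This proves the bound for $\mathcal U_n$. Since $e^{-2x_n}\le n^{-2}$ is summable, the convergence is almost sure. The last assertions follow from $\theta^\circ=\tth/\int\tth$ and $\theta=e^{2(\nu-\nu_0)\log M}\tth$. \qed

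\section{Auxiliary Lemmas and Proof of Theorem \ref{thm:elbo}}\label{s:elbo}
\subsection{Localization of Filtered Kernels}
Let $Q\in\Qc_H$. Call a real matrix $A$ with $n$ columns \emph{admissible for $Q$} if its $i$th column vanishes whenever $s_i\notin Q$, it annihilates the polynomials of degree less than $\ell$, and $\|Ay\|\le\max_i|y_i|$ for all $y\in\RR^n$. Put
\[
\phi(u;\alpha,\nu)=H^\nu A\,\bk_{\alpha,\nu}(u),\qquad\omega_Q(u)=(1+H\|u-x_Q\|)^{d+1}.
\]

\begin{lemma}\label{lem:loc}
For admissible $A$, all $\alpha>0$ and all $\nu\in[\nu_-,\nu_+]$,
\[
\|\omega_Q\phi\|_{L_2}\le C,\qquad\|\partial_{\alpha^2}\phi\|_{L_2}\le CH^{-2}.
\]
If $\alpha\le H$, then also $\|\partial_\nu\phi\|_{L_2}\le C$.
\end{lemma}

\begin{proof}
Put $\varrho=\alpha/H$ and $z_i=H(s_i-x_Q)$. Since $k_{\alpha,\nu}(x)=H^{d/2-\nu}k_{\varrho,\nu}(Hx)$, we have $\phi(x_Q+y/H)=H^{d/2}\Phi(y)$, where
\begin{align}\label{eq:Phi}
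\widehat\Phi(w)=m(w)\,\widehat k_{\varrho,\nu}(w),\qquad m(w)=A\,(e^{-\imath w^\T z_i})_{i\le n}.
\end{align}
The map $\phi\mapsto\Phi$ is an isometry of $L_2$ that does not depend on $(\alpha,\nu)$.

Only points $z_i\in[-1/2,1/2]^d$ contribute to $m$. Thus the derivatives of $m$ of order at most $\ell$ are bounded by $C$, and those of order less than $\ell$ vanish at zero. Taylor's theorem, and the homogeneity of $\widehat k_{\varrho,\nu}(w)$ in $(\varrho,w)$, give for $|\mathsf a|\le d+1$
\[
\|\partial^{\mathsf a}m(w)\|\le C(1\wedge\|w\|)^{\ell-|\mathsf a|},\qquad|\partial^{\mathsf a}\widehat k_{\varrho,\nu}(w)|\le C\|w\|^{-\nu-d/2-|\mathsf a|}.
\]
By the Leibniz rule, $\|\partial^{\mathsf a}\widehat\Phi(w)\|\le C\|w\|^{-\nu-d/2}(1\wedge\|w\|)^{\ell-d-1}$. This is square integrable, uniformly in $\nu$. Plancherel's theorem gives the first bound.

For the other two, use $|\partial_{\varrho^2}\widehat k_{\varrho,\nu}(w)|\le C\|w\|^{-\nu-d/2-2}$ and, for $\varrho\le1$,
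$|\partial_\nu\widehat k_{\varrho,\nu}(w)|\le C(1+|\log\|w\||)\|w\|^{-\nu-d/2}$.
After multiplication by $(1\wedge\|w\|)^\ell$, both are bounded by a square integrable function that does not depend on $\nu$. This justifies differentiation in $L_2$. Finally, $\partial_{\alpha^2}=H^{-2}\partial_{\varrho^2}$.
\end{proof}

\begin{lemma}\label{lem:sum}
(i) For any functions $g_Q$, $Q\in\Qc_H$, we have $\|\sum_Qg_Q\|_{L_2}^2\le C\sum_Q\|\omega_Qg_Q\|_{L_2}^2$.

\noindent(ii) Let $J\le H$ be powers of two, let $v\in V_J$, and suppose that $\|\omega_Qg_Q\|_{L_2}\le C$ for all $Q\in\Qc_H$. Then
\begin{gather*}
H^{-d}\sum_Q\int(v-\bar v_Q)^2\|g_Q\|^2\le C\frac JH\|v\|_2^2,\qquad H^{-d}\sum_Q\int|v|\,\|g_Q\|^2\le C\|v\|_2,\\
(1-CJ/H)\|v\|_2^2\le H^{-d}\sum_Q\bar v_Q^2\le\|v\|_2^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Part (i) follows from the Cauchy--Schwarz inequality and $\sup_u\sum_Q\omega_Q(u)^{-2}\le C$.

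For (ii), let $o_Q$ be the oscillation of $v$ over $Q$ and its adjacent cells. For $E\in\Qc_J$, put $m_E=\sup_E|v|$. Equivalence of norms on polynomials gives $J^{-d}\sum_Em_E^2\le C\|v\|_2^2$ and $\sup_E\|\nabla v\|\le CJm_E$.

If $Q$ and its adjacent cells lie in one $E$, then $o_Q\le C(J/H)m_E$. Otherwise $o_Q\le2m_E$ for some $E$ that contains $Q$ or an adjacent cell, and each $E$ arises in this way from at most $C(H/J)^{d-1}$ cells $Q$. Therefore
\begin{align}\label{eq:osc}
H^{-d}\sum_Qo_Q^2\le C(J/H)\|v\|_2^2 .
\end{align}
The third assertion follows, since $\|v\|_2^2-H^{-d}\sum_Q\bar v_Q^2=\sum_Q\int_Q(v-\bar v_Q)^2$.

Let $u\in\RR^d$ have its nearest point of $[0,1]^d$ in the cell with center $x_Q+z/H$, $z\in\mathbb Z^d$. Projection onto the cube does not increase the distance to $x_Q$, so $\omega_Q(u)\ge c(1+\|z\|_1)^{d+1}$. Join $Q$ to that cell by a path of adjacent cells $Q_0(z),\ldots,Q_{\|z\|_1}(z)$, changing the coordinates in a fixed order. Then $|v(u)-\bar v_Q|\le\sum_jo_{Q_j(z)}$, and hence
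\[
\int(v-\bar v_Q)^2\|g_Q\|^2\le C\sup_u\frac{\{v(u)-\bar v_Q\}^2}{\omega_Q(u)^2}\le C\sum_z(1+\|z\|_1)^{-2d-1}\sum_jo_{Q_j(z)}^2 .
\]
For fixed $z$ and $j$, the map $Q\mapsto Q_j(z)$ is injective. Summing over $Q$ gives at most $C\sum_z(1+\|z\|_1)^{-2d}\sum_Qo_Q^2$, and \eqref{eq:osc} proves the first assertion. The second follows from the other two and the Cauchy--Schwarz inequality.
\end{proof}

For $Q\in\Qc_M$ with $n_Q=|S_n\cap Q|>0$, the matrix $n_Q^{-1/2}P_Q$ is admissible. Put $\psi_Q=M^\nu n_Q^{-1/2}P_Q\bk_{\alpha,\nu}$. Omitting empty cells, we have
\begin{align}\label{eq:trP}
\tr(P\Omega_\eta)=\sum_Qn_QM^{-2\nu_0}\int\tth\,\|\psi_Q\|^2 .
\end{align}

\begin{lemma}\label{lem:P}
For every design and every $\eta\in\Dc$,
\[
n-\tr P\le qN,\qquad\tr(P\Omega_\eta)\le CN\sup\tth,\qquad\tr(\Omega_\eta\Sigma_\eta^{-1})\le CN(1+\sup\tth/\tau).
\]
Under Assumption \ref{as:design}, for large $n$, also $n_QM^{-2\nu_0}\le C$ and $\|P\Omega_\eta P\|_{\op}\le C\sup\tth$.
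\end{lemma}

\begin{proof}
The first bound counts the linear constraints in each cell. The second follows from \eqref{eq:trP}, Lemma \ref{lem:loc} and $nM^{-2\nu_0}\asymp N$. The symmetric matrix $G=\Omega_\eta\Sigma_\eta^{-1}$ satisfies $G\preceq I_n$ and $G\preceq\Omega_\eta/\tau$. Thus $\tr G\le\tr(I_n-P)+\tr(P\Omega_\eta)/\tau$, which gives the third bound.

Assumption \ref{as:design} gives $n_Q\le Cn/N\le CM^{2\nu_0}$. For $y\in\RR^n$, Lemmas \ref{lem:loc} and \ref{lem:sum}(i) then yield
\[
y^\T P\Omega_\eta Py=\int\tth\,\Big\{\sum_Q(n_QM^{-2\nu_0})^{1/2}(P_Qy)^\T\psi_Q\Big\}^2\le C\sup\tth\,\sum_Q\|P_Qy\|^2\le C\sup\tth\,\|y\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:elbo}}
Let $\eta\in\Bc_n(\epsilon)$, and let $\Omega'$ be the covariance matrix of the field with parameters $(\theta,\alpha_0,\nu_0)$. Then $-2\epsilon\Omega_0\preceq\Omega'-\Omega_0\preceq2\epsilon\Omega_0$. The map $(\alpha,\nu)\mapsto k_{\alpha,\nu}$ is locally Lipschitz into $L_2$, so every entry of $\Omega_\eta-\Omega'+(\tau-\tau_0)I_n$ is $O(n^{-2})$.

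Put $G=\Sigma_0^{-1/2}\Omega_0\Sigma_0^{-1/2}$ and $B=\Sigma_0^{-1/2}(\Sigma_\eta-\Sigma_0)\Sigma_0^{-1/2}$. We have $0\preceq G\preceq I_n$, and so $\|G\|_F^2\le\tr G\le CN$ by Lemma \ref{lem:P}. For symmetric matrices, $-G_2\preceq G_1\preceq G_2$ implies $\|G_1\|_F\le\|G_2\|_F$, because $\tr\{(G_2-G_1)(G_2+G_1)\}\ge0$. Thus, for large $n$,
\[
\|B\|_F\le C\epsilon\sqrt N+C/n,\qquad\|B\|_{\op}\le2\epsilon+C/n\le1/4 .
\]
Let $a_i$ be the eigenvalues of $B$, and let $m_i$ be the coordinates of $\Sigma_0^{-1/2}F_n(\beta-\beta_0)$ in an orthonormal eigenbasis. Then $\sum_im_i^2\le Cn^{-3}$. Gaussian integration gives
\begin{align}\label{eq:chi}
\EE_0\frac{p_0}{p_\eta}=\prod_{i=1}^n\frac{1+a_i}{\sqrt{1+2a_i}}\exp\Big(\frac{m_i^2}{1+2a_i}\Big)\le\exp\Big(\|B\|_F^2+2\sum_im_i^2\Big)\le\exp(CN\epsilon^2+1).
\end{align}
We may assume that $\Pi\{\Bc_n(\epsilon)\}>0$. Let $\Pi'$ be $\Pi$ conditioned on $\Bc_n(\epsilon)$. By Jensen's inequality, $\{\int(p_\eta/p_0)\,\ud\Pi'\}^{-1}\le\int(p_0/p_\eta)\,\ud\Pi'$. By \eqref{eq:chi} and Markov's inequality, the right side exceeds $\exp(CN\epsilon^2+1+x)$ with probability at most $e^{-x}$. \qed

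\section{Proof of Theorem \ref{thm:nugget}}\label{s:nugget}
Take $t=B_2x_n$ as in Section \ref{s:general}, so that $\sqrt{Nt}\asymp\sqrt n\,b_n$ and $t\le N\le n$ for large $n$. Let $\mathcal I_n$ be the interval $|\tau-\tau_0|\le C\sqrt{t/n}$ from \eqref{eq:stab}. Write $\eta=(\xi,\tau)$, and put $\tau_n^*=\tau_0+(U_n-\EE_0U_n)/n$.

\medskip\noindent\underline{\sc Step 1: The score under $\PP_\eta$.}
Fix $\eta$ satisfying \eqref{eq:stab}, and drop it from subscripts. Let $y=Y_n-F_n\beta$ and $z=\Sigma^{-1/2}y$, which is standard normal under $\PP_\eta$. We have
\[
\partial_\tau\Lc_n=\tfrac12y^\T\Sigma^{-2}y-\tfrac12\tr\Sigma^{-1},\qquad\partial_\tau^2\Lc_n=\tfrac12\tr\Sigma^{-2}-y^\T\Sigma^{-3}y .
\]
Since $PF_n=0$,
\[
2\tau^2\partial_\tau\Lc_n(\eta)-(U_n-\EE_\eta U_n)=z^\T Bz-\tr B,\qquad B=\tau^2\Sigma^{-1}-\Sigma^{1/2}P\Sigma^{1/2}.
\]
By Lemma \ref{lem:P}, $\|B\|_{\op}\le C$ and
\begin{align*}
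\|B\|_F^2&=\tau^4\tr\Sigma^{-2}-2\tau^2\tr P+\|P\Omega P+\tau P\|_F^2\\
&\le\tau^2(n-\tr P)+(2\tau+\|P\Omega P\|_{\op})\tr(P\Omega)\le CN .
\end{align*}
By \eqref{eq:HW}, with $\PP_\eta$-probability at least $1-4e^{-t}$,
\begin{align}\label{eq:score}
\big|2\tau^2\partial_\tau\Lc_n(\eta)-(U_n-\EE_\eta U_n)\big|\le C\sqrt{Nt},\qquad|y^\T\Sigma^{-3}y-\tr\Sigma^{-2}|\le C\sqrt{nt}.
\end{align}
By \eqref{eq:transfer} and \eqref{eq:poststab}, the posterior probability of the set of $\eta$ satisfying both \eqref{eq:stab} and \eqref{eq:score} tends to one in $\PP_0$-probability.

\medskip\noindent\underline{\sc Step 2: Expansion on $\mathcal I_n$.}
Take such an $\eta$, and suppose that $Y_n\in\Tc(\eta_0)$, so that $|\tau_n^*-\tau_0|\le C\sqrt{t/n}$. Since $\EE_\eta U_n=\tau\tr P+\tr(P\Omega_\eta)$, the bounds \eqref{eq:stab} and Lemma \ref{lem:P} give
\[
U_n-\EE_\eta U_n=n(\tau_n^*-\tau)+O(\sqrt{Nt}).
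\]
Hence $\partial_\tau\Lc_n(\eta)=n(\tau_n^*-\tau)/(2\tau_0^2)+O(\sqrt{Nt})$, where replacing $\tau^2$ by $\tau_0^2$ costs $O(t)$.

Lemma \ref{lem:P} also gives $\tau^2\tr\Sigma^{-2}=\tr\{(I_n-\Omega\Sigma^{-1})^2\}=n+O(N)$. Moving $\tau$ within $\mathcal I_n$ leaves the eigenvectors of $\Sigma$ unchanged and multiplies each eigenvalue by $1+O(\sqrt{t/n})$. So \eqref{eq:score} implies that $\partial_\tau^2\Lc_n(\xi,\tau')=-n/(2\tau_0^2)+O(N+\sqrt{nt})$ for all $\tau'\in\mathcal I_n$. Integrating from $\tau$ to $\tau'$, we obtain
\begin{align}\label{eq:expand}
\sup_{\tau'\in\mathcal I_n}\Big|\partial_\tau\Lc_n(\xi,\tau')-\frac{n(\tau_n^*-\tau')}{2\tau_0^2}\Big|\le C\sqrt n\,b_n .
\end{align}
This is a property of $\xi$ and the data alone. Let $\Xi_n$ be the set of $\xi$ that have it. We have shown that $\Pi(\Xi_n\times\mathcal I_n\mid Y_n)\to1$ in probability, so we may condition the posterior on this set.

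\medskip\noindent\underline{\sc Step 3: The conditional posterior.}
Under $\PP_0$, write $U_n=\|P(X_n+\varepsilon_n)\|^2$, where $X_n$ and $\varepsilon_n$ are the vectors of field values and errors. By Lemma \ref{lem:P}, each of $X_n^\T PX_n$, $X_n^\T P\varepsilon_n$ and $\varepsilon_n^\T(I_n-P)\varepsilon_n$ has variance $O(N)$. Thus $\tau_n^*-\bar\tau_n=O_\PP(\sqrt N/n)=o_\PP(n^{-1/2})$, and $\sqrt n(\tau_n^*-\tau_0)=O_\PP(1)$. Since $t\to\infty$, the endpoints of $\sqrt n(\mathcal I_n-\tau_n^*)$ tend to $\pm\infty$ in probability.

Given $\xi\in\Xi_n$ and $\tau\in\mathcal I_n$, prior independence and \eqref{eq:expand} show that the posterior density of $h=\sqrt n(\tau-\tau_n^*)$ on this interval is proportional to
\[
\{1+o(1)\}\exp\{-h^2/(4\tau_0^2)+O(b_n|h|)\},
\]
uniformly in $\xi$ and $h$. The integral of this function over $|h|\le1/(1+b_n)$ is at least $c/(1+b_n)$. For large $n$, its integral over $|h|>D_n(1+b_n)$ is at most $C\exp\{-cD_n^2(1+b_n)^2\}$. The ratio tends to zero, which proves the first assertion.

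If $b_n\to0$, dominated convergence shows that these conditional laws approach $\mathcal N(0,2\tau_0^2)$ in total variation, uniformly in $\xi\in\Xi_n$. So does their mixture. Finally, $\tau_n^*$ may be replaced by $\bar\tau_n$. \qed

\section{Proofs of Proposition \ref{prop:design}, Theorems \ref{thm:adapt} and \ref{thm:lower}, and Corollary \ref{cor:stat}}\label{s:explicit}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Let $m=\lfloor n^{1/d}\rfloor$. Form $S_n'$ by keeping one site from each occupied cell of $\Qc_m$ whose $d$ indices are all even. These sites are $1/m$ apart. For a stratified design, counting cells proves the claim with $h_n=8/m$ and $c_0=4^{-d}$.

For independent sites, take $h_n=n^{-1/d}\log^2n$. A cube of side $h\ge h_n$ lies between two boxes, each a union of order $nh^d\ge\log^2n$ cells. There are at most $n^2$ boxes. Each cell is occupied with probability at least $c$. The occupancy indicators are negatively associated, so their sums obey Chernoff's bound \citep{DR98}. The number of sites in a box is binomial. The required counts therefore fail with probability at most $2n^2e^{-c\log^2n}$, which is summable.
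\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
We verify Assumption \ref{as:prior} with $\epsilon=\epsilon_{n,\gamma}$, for which $x_n=\epsilon^{-d/\gamma}$. The constraints on $(\alpha,\nu,\tau,\beta)$ in $\Bc_n(\epsilon)$ have prior probability at least $cn^{-2(p+3)}\ge e^{-Cx_n}$.

Let $g_j\in V_{2^j}$ be the cellwise Taylor polynomial of $\log\theta_0$ of degree $\lceil\gamma\rceil-1$, and put $g_{-1}=0$. For a constant $\rho'$,
\[
\|\log\theta_0-g_j\|_\infty\le\rho'2^{-j\gamma},\qquad g_j-g_{j-1}=\sum_mu_{jm}^0e_{jm},\qquad|u_{jm}^0|\le\rho'2^{-j\gamma}.
\]
Let $k$ be the smallest integer with $\rho'2^{-k\gamma}\le\epsilon/2$. Put $d_r=\dim V_1$ and $c_1=\min\{2^{-\gamma-1},1/(8d_r)\}$. Consider the event that $K=k+1$, $|\mu|\le\epsilon/4$, and, for all $j\le k$ and all $m$,
\[
2\rho'2^{-j\gamma}\le\varsigma_j\le3\rho'2^{-j\gamma},\qquad|\varsigma_ju_{jm}-u_{jm}^0|\le c_1\epsilon2^{j-k}.
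\]
At any point, at most $d_r$ basis functions of each level are nonzero, and they are bounded by one. Hence $\|\log(\theta/\theta_0)\|_\infty\le\epsilon$ on this event. For large $n$, the event implies the constraint in \eqref{eq:prior}, so conditioning can only increase its probability.

Given $\varsigma_j$ in the stated range, the interval prescribed for $u_{jm}$ lies in $[-1,1]$ and has probability at least $c2^{-(1+\gamma)(k-j)}$. The negative logarithm of the probability of the whole event is therefore at most
\[
C\Big\{2^{kd}+\log(1/\epsilon)+k^2+\sum_{j\le k}2^{jd}(1+k-j)\Big\}\le C2^{kd}\le Cx_n .
\]
This proves Assumption \ref{as:prior}(i).

For part (ii), let $J=2^{k'}$ be the smallest power of two with $J^d\ge(B+1)x_n$. The conditioning event has probability at least $\Pr(K=0)>0$, so $\Pi(K>k')\le Ce^{-J^d}\le e^{-Bx_n}$ for large $n$. If $K\le k'$, then $\log\theta\in V_J$ and
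\[
\dist\{\log(\theta/\theta_0),V_J\}\le\rho'J^{-\gamma}\le\rho'\epsilon .
\]
All constants and thresholds are uniform over $\Theta_\gamma$, which is bounded and equicontinuous. Theorem \ref{thm:general} gives the contraction statements. In Theorem \ref{thm:nugget},
\[
b_n\asymp N^{\frac{d}{2(2\gamma+d)}-\frac{\nu_0}{d}},
\]
which tends to zero exactly when $2\nu_0(2\gamma+d)>d^2$.

If $\theta_0$ is constant, take $x_n=\log n$. Part (i) follows from the event $\{K=0,\ |\mu-\log\theta_0|\le\epsilon_n\}$. Part (ii) follows as above, with zero approximation error. Here $b_n=\sqrt{N\log n/n}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$ and integral zero. Let $J=\lceil N^{1/(2\gamma+d)}\rceil$. For a binary array $\mathsf w$ indexed by $j\in\{0,\ldots,J-1\}^d$, put
\[
\theta_{\mathsf w}(u)=1+c_1J^{-\gamma}\sum_j\mathsf w_j\chi(Ju-j).
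\]
For small $c_1>0$, these functions lie in $\Theta_\gamma$ and integrate to one. By the Varshamov--Gilbert bound \citep[Lemma 2.9]{Tsy09}, there are at least $2^{J^d/8}$ arrays with pairwise Hamming distances at least $J^d/8$. The corresponding functions are at least $cc_1J^{-\gamma}$ apart in $\|\cdot\|_2$.

Apply \eqref{eq:chi} with one of these functions as the truth. By Jensen's inequality, the pairwise Kullback--Leibler divergences are at most $Cc_1^2NJ^{-2\gamma}+1\le Cc_1^2J^d+1$, for every design. By Fano's inequality, any rule for selecting among these hypotheses has maximal error probability at least
\[
1-\frac{Cc_1^2J^d+1+\log2}{(J^d/8)\log2}.
\]
This is at least $1/2$ for small $c_1$ and large $n$. Apply it to the rule that selects the hypothesis nearest to $\widehat\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Take $x_n=\log n$. The prior mass of $\Bc_n(\epsilon_n)$ is at least a fixed negative power of $n$. Assumption \ref{as:prior}(ii) holds with $J_n=1$, because $\log(\theta/\theta_0)$ is constant. Apply Theorem \ref{thm:general}.
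\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{s:stab}
Throughout this section, $H=M/L$, $\delta=\nu-\nu_0$ and $a=(\alpha^2-\alpha_0^2)/M^2$. Each $A_Q$ is admissible, and we write $\phi_Q=\phi_Q(\cdot;\alpha,\nu)=H^\nu A_Q\bk_{\alpha,\nu}$. Since $A_QF_n=0$, the variables $Z_Q$ are centered under every $\PP_\eta$. By \eqref{eq:Anorm},
\begin{align}\label{eq:EZ}
\EE_\eta Z_Q^2=L^{2\delta}\int\tth\,\phi_Q^2+\tau\kappa_Q,\qquad\kappa_Q=H^{2\nu_0}\|A_Q\|^2\asymp L^{-2\nu_0-d}.
\end{align}

\subsection{Uniform Variance Bounds on $\Dc$}
\begin{lemma}\label{lem:low}
For all $\alpha>0$ and $\nu\in[\nu_-,\nu_+]$, we have $\|\phi_Q\|_{L_2}^2\ge c(1+\alpha/H)^{-2\nu-d}$. If $\alpha\le H$, then $\partial_{\alpha^2}\|\phi_Q\|_{L_2}^2\le-cH^{-2}$.
\end{lemma}

\begin{proof}
Use the notation of \eqref{eq:Phi}. One of the $q$ block coefficients of $A_Q$ has absolute value at least $1/q$. Let $\chi$ be a smooth compactly supported function equal to one on the corresponding rescaled block and zero on the others. It can be taken from a fixed list of $q$ functions. Fourier inversion gives
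\[
\frac1q\le\Big|\sum_i(A_Q)_i\chi(z_i)\Big|=(2\pi)^{-d}\Big|\int\widehat\chi(w)\overline{m(w)}\,\ud w\Big|.
\]
For $0\le b\le\nu_++d/2+1$, we have $\int|\widehat\chi|^2(\varrho^2+\|w\|^2)^b\le C(1+\varrho)^{2b}$. By the Cauchy--Schwarz inequality,
\[
I(b):=\int|m(w)|^2(\varrho^2+\|w\|^2)^{-b}\,\ud w\ge c(1+\varrho)^{-2b}.
\]
By Plancherel's theorem, $\|\phi_Q\|_{L_2}^2\asymp I(\nu+d/2)$ and $-\partial_{\alpha^2}\|\phi_Q\|_{L_2}^2\asymp H^{-2}I(\nu+d/2+1)$.
\end{proof}

The next lemma holds on all of $\Dc$, and it is the reason that no prior tail condition is needed.

\begin{lemma}\label{lem:global}
Let $\Gamma$ be the covariance matrix of $(Z_Q)_{Q\in\Qc_H}$ under $\PP_\eta$. For large $n$ and all $\eta\in\Dc$,
\[
c\,\sigma_H^2(\eta)\le\min_Q\Gamma_{QQ}\le\|\Gamma\|_{\op}\le C\sigma_H^2(\eta).
\]
\end{lemma}

\begin{proof}
Let $\mathsf K$ be the matrix with entries $K_{\alpha,\nu}(s_i-s_j)$, $s_i,s_j\in S_n'$. The vectors $A_Q/\|A_Q\|$ are orthonormal and supported on $S_n'$. Let $G$ be the compression of $\mathsf K$ to these vectors, so that
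\[
G_{QQ'}=\frac{H^{-2\nu}}{\|A_Q\|\|A_{Q'}\|}\int\phi_Q\phi_{Q'} .
\]
The covariance matrix of $(\kappa_Q^{-1/2}Z_Q)_Q$ lies between $R^{-1}(\sup\theta)G+\tau I$ and $(\sup\theta)G+\tau I$. By \eqref{eq:EZ}, it suffices to show that
\begin{align}\label{eq:G}
c\lambda_\nu(\alpha\vee H)\le G_{QQ}\le\|G\|_{\op}\le C\lambda_\nu(\alpha\vee H).
\end{align}
Lemmas \ref{lem:loc}, \ref{lem:sum}(i) and \ref{lem:low}, with \eqref{eq:Anorm}, give
\[
\|G\|_{\op}\le CnH^{-2\nu-d},\qquad G_{QQ}\ge cn(\alpha\vee H)^{-2\nu-d}.
\]
Since $H^d\le n$, this proves \eqref{eq:G} when $\alpha\le H$.

Now let $\alpha>H$. We have $K_{\alpha,\nu}(0)=\alpha^{-2\nu}$ and $0\le K_{\alpha,\nu}(x)\le C\alpha^{-2\nu}e^{-\alpha\|x\|/2}$. By separation, for every $y>0$, at most $Cny^d$ other points of $S_n'$ lie within distance $y$ of a given $s_i\in S_n'$. Summing over those other points,
\[
\sum_{j\ne i}e^{-\alpha\|s_i-s_j\|/2}\le C\int_0^\infty\alpha e^{-\alpha y/2}ny^d\,\ud y\le Cn\alpha^{-d}.
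\]
Thus $\|\mathsf K-\alpha^{-2\nu}I\|_{\op}\le Cn\alpha^{-2\nu-d}$. This gives the upper bound in \eqref{eq:G}, and also
\[
G_{QQ}\ge\max\big(cn\alpha^{-2\nu-d},\ \alpha^{-2\nu}-Cn\alpha^{-2\nu-d}\big)\ge c'\lambda_\nu(\alpha).\qedhere
\]
\end{proof}

\subsection{Proof of Part (i)}
The statistic $T_H(v)$ is a quadratic form in $(Z_Q)$ with diagonal matrix $(H^{-d}\bar v_Q)$. Its Frobenius norm is at most $H^{-d/2}\|v\|_2$, and its operator norm is at most $H^{-d}\|v\|_\infty$. Also $t/H^d=L^d\zeta^2$.

Give $V_J$ the norm $\zeta\|v\|_2+\zeta^2\|v\|_\infty$. Its unit ball has a $1/2$-net with at most $5^{\dim V_J}\le e^{2t}$ elements. By \eqref{eq:HW} with $x=3t$ and Lemma \ref{lem:global}, the bound $|T_H(v)-\EE_\eta T_H(v)|\le CL^d\sigma_H^2(\eta)$ holds on the whole net with probability at least $1-2e^{-t}$. By linearity in $v$, twice this bound holds on the unit ball. This is \eqref{eq:T1} for one $L$.

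Inequality \eqref{eq:T2} follows from \eqref{eq:HW} applied to $PY_n$, together with Lemma \ref{lem:P}. A union bound over at most six events proves (i). The constant $C_1$ does not depend on $\Lambda$, which is chosen below.

\subsection{Proof of Part (ii)}
Fix a data vector in $\Tc(\eta)\cap\Tc(\eta_0)$. We take
\[
\Lambda=\{1,L_0,L_1,L_2,L_0L_2\},\qquad2\le L_0\le L_1\le L_2,
\]
and choose these powers of two in the order $L_0,L_1,L_2$. After Step 1, constants may depend on $L_0$. They do not depend on $L_1$ or $L_2$ until Step 5.

\medskip\noindent\underline{\sc Step 1: Global bounds.}
By Lemma \ref{lem:global}, $\EE_\eta T_H(1)\asymp\sigma_H^2(\eta)$. Since $\zeta\to0$, inequality \eqref{eq:T1} with $v=1$ gives $T_H(1)\asymp\sigma_H^2(\eta)$ for large $n$. In the same way, $T_H(1)\asymp\sigma_H^2(\eta_0)\asymp1$. So there are constants $c_*,C_*$, independent of $\Lambda$, with
\begin{align}\label{eq:crude}
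c_*L^{2\nu_0+d}\le(\sup\theta)\,\lambda_\nu\{\alpha\vee(M/L)\}+\tau\le C_*L^{2\nu_0+d},\qquad L\in\Lambda .
\end{align}
Choose $L_0$ with $c_*L_0^{2\nu_0+d}\ge2C_*$. If $\alpha\ge M/L_2$, the middle term of \eqref{eq:crude} is the same for $L=L_2$ and $L=L_0L_2$, which is impossible. Hence $\alpha<M/L_2$.

For $L\le L_2$, the first summand in \eqref{eq:crude} is therefore of order $(\sup\tth)L^{2\nu+d}$. Taking $L=1$ gives $\tau\le C_*$ and $\sup\tth\le C$. Taking $L=L_0$ shows that the first summand is at least $2C_*-\tau\ge C_*$, so $\sup\tth\ge c$. Since $\sup\tth\le R\inf\tth$, we conclude that
\[
c\le\tth\le C,\qquad\tau\le C,\qquad\alpha\vee\alpha_0\le M/L_2 .
\]
Also $\sigma_H^2(\eta)\le C$ for all $L\in\Lambda$.

\medskip\noindent\underline{\sc Step 2: Perturbation bounds and the nugget.}
Since $V_J$ contains the constants, we can write $\log(\tth/\theta_0)=v+e$ with $v\in V_J$ and $\|e\|_\infty\le\zeta$. By Step 1, $\|v\|_\infty\le C$ and
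\begin{align}\label{eq:lin}
\tth-\theta_0=g\,(v+e),\qquad c\le g\le C,
\end{align}
where $g=\int_0^1\tth^{\,y}\theta_0^{1-y}\,\ud y$. These relations hold on all of $\RR^d$. Note that $J/M\le\zeta^{2/d}\to0$, so $J\le H$ for large $n$.

For $L\le L_2$, Lemmas \ref{lem:loc} and \ref{lem:sum}(ii) give
\begin{equation}\label{eq:pert}
\begin{gathered}
H^{-d}\sum_Q\int|\tth-\theta_0|\,\phi_Q^2\le C(\|v\|_2+\zeta),\\
\int\big|\phi_Q^2(\cdot;\alpha,\nu)-\phi_Q^2(\cdot;\alpha,\nu_0)\big|\le C|\delta|,\qquad
\int\big|\phi_Q^2(\cdot;\alpha,\nu_0)-\phi_Q^2(\cdot;\alpha_0,\nu_0)\big|\le CL^2|a| .
\end{gathered}
\end{equation}
The same bounds hold with $L=1$ and $\|\psi_Q\|^2$ in place of $\phi_Q^2$. Put $\Delta=\|v\|_2+|\delta|+|a|+\zeta$, which is bounded by Step 1. From \eqref{eq:trP} and Lemma \ref{lem:P},
\begin{align}\label{eq:trdiff}
|\tr\{P(\Omega_\eta-\Omega_0)\}|\le CN\Delta .
\end{align}
By \eqref{eq:T2}, $|\EE_\eta U_n-\EE_0U_n|\le C\sqrt{nt}$. Since $\EE_\eta U_n=\tau\tr P+\tr(P\Omega_\eta)$ and $\tr P\ge n/2$,
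\begin{align}\label{eq:taudiff}
|\tau-\tau_0|\le C\sqrt{t/n}+C(N/n)\Delta\le C\sqrt{N/n}\,\Delta .
\end{align}
In particular, $\zeta':=\zeta+|\tau-\tau_0|$ tends to zero, uniformly in $\eta$.

\medskip\noindent\underline{\sc Step 3: The finest resolution.}
Take $L=1$, and use $v$ itself as the weight. By \eqref{eq:EZ}, \eqref{eq:lin} and \eqref{eq:pert},
\[
\EE_\eta T_M(v)-\EE_0T_M(v)\ge\frac1N\sum_Q\int g\,\bar v_Q(v+e)\,\phi_Q^2-C\|v\|_2\big(|\delta|+|a|+|\tau-\tau_0|\big).
\]
Write $\bar v_Q(v+e)=\bar v_Q^2+\bar v_Q(v-\bar v_Q)+\bar v_Qe$. Lemma \ref{lem:low} gives $\int g\phi_Q^2\ge c$. By Lemma \ref{lem:sum}(ii) and the Cauchy--Schwarz inequality, the first term on the right is at least
\[
c(1-CJ/M)\|v\|_2^2-C\sqrt{J/M}\,\|v\|_2^2-C\zeta\|v\|_2\ge\frac c2\|v\|_2^2-C\zeta\|v\|_2 .
\]
By \eqref{eq:T1}, the left side is at most $C(\zeta\|v\|_2+\zeta^2)$. Solving this quadratic inequality gives
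\begin{align}\label{eq:v}
\|v\|_2\le C(|\delta|+|a|+\zeta').
\end{align}

\medskip\noindent\underline{\sc Step 4: Two coarser resolutions.}
Let $L\in\{L_1,L_2\}$. For $\vartheta\in\{\tth,\theta_0\}$ and $\alpha'\le H$, put
\[
\Psi(\vartheta,\alpha',\nu')=H^{-d}\sum_Q\int\vartheta\,\phi_Q^2(\cdot;\alpha',\nu').
\]
By Lemmas \ref{lem:loc} and \ref{lem:low}, $c\le\Psi\le C$. Inequality \eqref{eq:T1} with weight $1$, together with \eqref{eq:EZ}, gives
$|L^{2\delta}\Psi(\tth,\alpha,\nu)-\Psi(\theta_0,\alpha_0,\nu_0)|\le CL^d\zeta'$.
The right side tends to zero, so we may take logarithms. Define
\[
E_L=\log\Psi(\theta_0,\alpha,\nu_0)-\log\Psi(\theta_0,\alpha_0,\nu_0).
\]
By \eqref{eq:pert}, replacing $\log\Psi(\tth,\alpha,\nu)$ by $\log\Psi(\theta_0,\alpha,\nu_0)$ costs at most $C(\|v\|_2+\zeta+|\delta|)$. With \eqref{eq:v}, this yields
\begin{align}\label{eq:two}
|2\delta\log L+E_L|\le C(|\delta|+|a|+L^d\zeta').
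\end{align}
We claim that
\begin{align}\label{eq:EL}
cL^2|a|\le|E_L|\le CL^2|a| .
\end{align}
The upper bound follows from \eqref{eq:pert}. For the lower bound, at smoothness $\nu_0$ and any inverse range in $(0,H]$,
\[
\partial_{\alpha^2}\int\theta_0\phi_Q^2=\theta_0(x_Q)\,\partial_{\alpha^2}\|\phi_Q\|_{L_2}^2+2\int\{\theta_0-\theta_0(x_Q)\}\,\phi_Q\,\partial_{\alpha^2}\phi_Q .
\]
The first term is at most $-cH^{-2}$ by Lemma \ref{lem:low}. By Lemma \ref{lem:loc}, the absolute value of the second is at most
\[
CH^{-2}\sup_u\frac{|\theta_0(u)-\theta_0(x_Q)|}{\omega_Q(u)} .
\]
This is $o(H^{-2})$ uniformly in $Q$, because $\theta_0$ is bounded and uniformly continuous and $H\to\infty$. Integrating between $\alpha_0^2$ and $\alpha^2$ and averaging over $Q$ proves \eqref{eq:EL}.

By \eqref{eq:two} and \eqref{eq:EL}, there is a constant $C_2$, independent of $L_1$ and $L_2$, such that for $L\in\{L_1,L_2\}$,
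\begin{align}\label{eq:pair}
2|\delta|\log L\le C_2\big(|\delta|+L^2|a|+L^d\zeta'\big),\qquad L^2|a|\le C_2\big(|a|+|\delta|\log L+L^d\zeta'\big).
\end{align}

\medskip\noindent\underline{\sc Step 5: Choice of $L_1$ and $L_2$.}
Choose $L_1\ge L_0$ with $\log L_1\ge C_2$. The first inequality in \eqref{eq:pair}, with $L=L_1$, gives
\[
|\delta|\le L_1^2|a|+L_1^d\zeta' .
\]
Next choose $L_2\ge L_1$ with $L_2^2\ge2C_2(1+L_1^2\log L_2)$. Substitute the bound for $|\delta|$ in the second inequality, with $L=L_2$. This gives $|a|\le C\zeta'$, and then $|\delta|\le C\zeta'$. By \eqref{eq:v} and \eqref{eq:taudiff},
\[
\Delta\le C\zeta'\le C\zeta+C\sqrt{N/n}\,\Delta .
\]
Since $N/n\to0$, we obtain $\Delta\le C\zeta$ for large $n$. All the bounds in \eqref{eq:stab} now follow from Step 1, \eqref{eq:lin}, \eqref{eq:trdiff} and \eqref{eq:taudiff}. \qed

\end{document}
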